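\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\Far}{\mathrm{Far}}

\begin{document}

\title{Cribbing with Non-Causal States at Finite Blocklength:\\ A General Bound and the Exact Loss for Defective Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bross and Lapidoth found the capacity region of the state-dependent multiple-access channel (MAC) in which Encoder~2 knows the states non-causally and cribs from Encoder~1. Their scheme cuts the transmission into many blocks, because binning needs a message in advance whereas cribbing supplies it one symbol at a time. We ask what this conflict costs at blocklength $n$ and fixed error probability.

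For finite alphabets we show that every rate pair in their region is attained with a loss of $O(\sqrt{n\ln n})$ nats. We then determine the loss, with its constant, when the receiver reads a noiseless defective memory of capacity $C$ on which Encoder~2 writes. If $\ln|\cX_1|=C$, the longest message that Encoder~1 can send has $nC-(\frac12+o(1))\sqrt{Cn\ln n}$ nats, for every error probability in $(0,1)$. Thus the general bound has the best possible order, and the normal approximation fails. If $\ln|\cX_1|=\rho C$ with $\rho>1$, the normal approximation holds, but its third-order term is $-(1+o(1))\ln^2 n/(4\ln\rho)$. The converses cover all codes, with or without a block structure.
\end{abstract}

\begin{IEEEkeywords}
State-dependent MAC, cribbing encoder, block-Markov coding, defective memory, second-order asymptotics.
\end{IEEEkeywords}

\section{Introduction}

In the state-dependent MAC with a cribbing encoder, two encoders send independent messages to one receiver. Encoder~2 knows the i.i.d.\ state sequence in advance and overhears the inputs of Encoder~1 as they are sent. Bross and Lapidoth \cite{bl} derived the capacity region for strictly causal and for causal cribbing. They joined the block-Markov scheme of Willems and van der Meulen \cite{wm} with Gel'fand--Pinsker binning \cite{gp}, in the form used by Somekh-Baruch \emph{et al.}\ \cite{ssv} when Message~1 is shared beforehand. Zaidi \emph{et al.}\ \cite{zklv} use a similar combination for an informed relay.

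The two ingredients make opposite demands. Binning works best over one long block, and it needs the message before the block starts. Cribbing delivers the message gradually. In \cite{bl} the conflict disappears in a double limit, in which both the length and the number of the blocks tend to infinity. In this work we ask what it costs at a finite blocklength $n$, and whether some code without blocks could avoid the cost.

We first show that, for finite alphabets, the loss relative to the region of \cite{bl} is at most of order $\sqrt{n\ln n}$ nats. When no binning is needed, it is at most of order $\sqrt n$. We then consider the case where Encoder~2 writes on a noiseless defective memory \cite{kt,he}, and find the leading constant of the loss. Every code behaves as if it were cut into blocks and paid $\frac12\ln m$ nats for each block of length $m$. When the cribbing link and the memory have equal capacities, these payments add up to order $\sqrt{n\ln n}$. When the cribbing link is faster, they add up to order $\ln^2 n$. Both terms vanish if Message~1 is shared beforehand.

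For comparison, the loss is $O(\sqrt n)$ on the Gel'fand--Pinsker channel \cite{scarlett}, and the second-order term is $O(\sqrt n)$ on the ordinary discrete memoryless MAC \cite{kosut}. Fong and Tan \cite{ft} balance the length and the number of blocks in a block-Markov scheme for a Gaussian relay channel, without a matching second-order converse. A term of order $\sqrt{n\ln n}$ is known to arise, for a different reason, under long-term power constraints \cite{ycdp}; our model has no cost constraints.

The closest results on the cost of a single block concern channel simulation. Li and El Gamal \cite{le} show that binning over $m$ symbols can be done at an excess cost of $\ln m+O(1)$. Sriramu and Wagner \cite{sw} and Flamich \emph{et al.}\ \cite{fsw} show that simulating $m$ uses of a non-singular channel has redundancy about $\frac12\ln m$. These converses treat one isolated block. Our encoder sees the entire state sequence at all times and may spread its binning over it in any way, so the main task is to derive a cost per block from the causality of the message alone.

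Section~II defines the model. The results are stated in Section~III and proved in Section~IV. The Appendix lists the standard inequalities that we use.

\section{Channel model}

The channel has finite alphabets $\cX_1,\cX_2,\cS,\cY$ and a memoryless law $p(y|x_1,x_2,s)$. The states are i.i.d.\ with law $p_S$. The messages $W_1$ and $W_2$ are uniform on sets $\mathcal W_1$ and $\mathcal W_2$ of sizes $M_1$ and $M_2$, and $W_1,W_2,S^n$ are independent. Information is measured in nats. For an interval $J$ we write $S_J=(S_k)_{k\in J}$, and $\Phi$ is the standard normal distribution function.

An $(M_1,M_2,n)$ code with \emph{causal} cribbing has three parts:

1) a map $f_1\colon\mathcal W_1\to\cX_1^n$, which produces $X_1^n$;

2) maps $f_{2,k}\colon\mathcal W_2\times\cS^n\times\cX_1^{k}\to\cX_2$, $k=1,\ldots,n$, which produce $X_{2,k}=f_{2,k}(W_2,S^n,X_1^k)$;

3) a decoder $g\colon\cY^n\to\mathcal W_1\times\mathcal W_2$.

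With \emph{strictly causal} cribbing, $X_1^k$ is replaced by $X_1^{k-1}$. The error probability is $\Pr\{g(Y^n)\ne(W_1,W_2)\}$.

The capacity region \cite[Theorems 1 and 2]{bl} consists of the nonnegative pairs that satisfy
\begin{align}
R_1&\le H_1\triangleq H(X_1|V),\nonumber\\
R_2&\le I_2\triangleq I(U;Y|VX_1)-I(U;S|V),\label{eq:region}\\
R_1+R_2&\le I_{12}\triangleq I(VUX_1;Y)-I(U;S|V)\nonumber
\end{align}
for some law
\begin{equation}
p_V\,p_S\,p_{X_1|V}\,p_{U|SV}\,p_{X_2|VUSX_1}\,p_{Y|X_1X_2S}.\label{eq:law}
\end{equation}
In the strictly causal case, $p_{X_2|VUSX_1}$ may not depend on $x_1$.

Our exact results concern the following channels.

\begin{definition}\label{def:memory}
The MAC is a \emph{defective memory} if $r\triangleq|\cX_1|\ge2$, $|\cY|\ge2$, every state has positive probability, $Y=\phi(X_2,S)$ for some function $\phi$, and the sets $\cY(s)\triangleq\phi(\cX_2,s)$ have two properties:
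\begin{itemize}
\item[(D1)] there is a state $*$ with $\cY(*)=\cY$;
\item[(D2)] for any two distinct output letters, some $\cY(s)$ contains exactly one of them.
\end{itemize}
\end{definition}

Examples are cells that may be stuck at an arbitrary value, write-once cells, and multilevel cells with a random initial level that can only be raised. Encoder~1 reaches the receiver only through the cribbing link. Put
\[
C=\E\ln|\cY(S)|,\qquad \sigma^2=\mathrm{Var}\,\ln|\cY(S)|,\qquad \rho=\frac{\ln r}{C}.
\]
Both $C$ and $\sigma^2$ are positive. Take $V$ constant, $X_1$ uniform, and $U=Y$ uniform on $\cY(S)$. Then (\ref{eq:region}) reads $R_1\le\ln r$, $R_1+R_2\le C$.

For a sequence $\bs$ we write $\cY(\bs)=\prod_k\cY(s_k)$. The random walk
\[
\Lambda(t)\triangleq\ln|\cY(S^t)|
\]
has bounded i.i.d.\ steps of mean $C$ and variance $\sigma^2$.

\section{Main results}

We begin with a bound that holds for every channel.

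\begin{theorem}\label{th:general}
Fix a channel, a type of cribbing, a corresponding law (\ref{eq:law}) on finite alphabets, a nonnegative pair $(R_1,R_2)$ that satisfies (\ref{eq:region}), and $\epsilon\in(0,1)$. There is a constant $c$ such that, for every $n\ge2$, some $(M_1,M_2,n)$ code has error probability at most $\epsilon$ and
\[
\ln M_i\ge nR_i-c\sqrt{n\ln n},\qquad i=1,2.
\]
If $I(U;S|V)=0$, and in particular if there is no state, $\sqrt{n\ln n}$ may be replaced by $\sqrt n$.
\end{theorem}

Next we evaluate the loss on a defective memory. Let $M^*(n,\epsilon)$ be the largest $M_1$ for which an $(M_1,1,n)$ code has error probability at most $\epsilon$.

\begin{theorem}\label{th:single}
Consider a defective memory, with strictly causal or with causal cribbing. For every fixed $\epsilon\in(0,1)$,
\[
\ln M^*(n,\epsilon)=
\begin{cases}
n\ln r+O(1), & \rho<1,\\[1mm]
nC-\bigl(\tfrac12+o(1)\bigr)\sqrt{Cn\ln n}, & \rho=1,\\[1mm]
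nC+\sigma\sqrt n\,\Phi^{-1}(\epsilon)-(1+o(1))\dfrac{\ln^2n}{4\ln\rho}, & \rho>1.
\end{cases}
\]
If instead Encoder~2 is given $W_1$ beforehand, the optimum is $nC+\sigma\sqrt n\,\Phi^{-1}(\epsilon)+O(\ln n)$ for every $\rho$.
\end{theorem}

The last sentence is routine and serves as a benchmark. The case $\rho=1$ occurs, for example, when $X_1$ is binary and the cells are quaternary, each being stuck at a uniform value with probability $\frac12$. The loss then depends on neither $\sigma$ nor $\epsilon$, and it shows that the order $\sqrt{n\ln n}$ in Theorem~\ref{th:general} cannot be lowered in general. If $X_1$ and the cells are binary and the defect probability is any $p\in(0,1)$, then $\rho=1/(1-p)>1$.

Finally, for $\rho=1$ we find the second-order region of the two messages at the corner $(C,0)$. Its boundary is a hyperbola.

\begin{theorem}\label{th:two}
Consider a defective memory with $\rho=1$, with strictly causal or with causal cribbing. Fix $a_1,a_2\ge0$, and let
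\[
\omega=\sqrt{n\ln n},\qquad M_1=\lceil e^{nC-a_1\omega}\rceil,\qquad M_2=\lceil e^{a_2\omega}\rceil .
\]
As $n\to\infty$, the least error probability of an $(M_1,M_2,n)$ code tends to $0$ if $a_1(a_1-a_2)>C/4$, and to $1$ if $a_1(a_1-a_2)<C/4$.
\end{theorem}

The threshold can be read as follows. Encoder~2 never holds much more than $a_1\omega$ nats that it has not yet written, so it can bin over about $m=a_1\omega/C$ cells at a time. It pays $\frac12\ln m\approx\frac14\ln n$ for each of $n/m$ blocks, and the total must fit into the unused capacity $(a_1-a_2)\omega$.

Our converses use Definition~\ref{def:memory}. We do not determine the exact loss for noisy memories or for a general MAC.

\section{Proofs}

The encoders below use random codebooks and private randomness. Since the error probability is an average, some realization gives a deterministic code that is at least as good. We assume throughout that $n$ is large. In Theorem~\ref{th:general}, the remaining values of $n$ are covered by enlarging $c$.

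\subsection{Proof of Theorem~\ref{th:general}}

We modify the scheme of \cite{bl} in three ways. Encoder~2 does not decode $W_1$, but selects its next codebook by the symbols it has cribbed, as in cooperative binning \cite{kop}. The bins have no fixed size, as in \cite{le}. The receiver decodes all blocks jointly, so that their fluctuations offset one another.

\subsubsection{Coding Scheme}

We use $B=\lfloor n/\ell\rfloor$ blocks of $\ell$ symbols and ignore the rest. Let $M_i=\lceil e^{B\ell R_i-\Delta}\rceil$. The parameters $\ell,\Delta,\Gamma,i_{\max}$ are chosen below. The symbol $p$ denotes the memoryless extensions of the marginals and conditionals of (\ref{eq:law}).

\emph{Random coding:} A \emph{node} is a string $\pi\in(\cX_1^\ell)^{b-1}$ with $1\le b\le B$. Independently for each node, draw
\begin{itemize}
\item a word $\bv(\pi)$ according to $p(\bv)$;
\item words $\bx_1(\pi,w_1)$, $w_1\in\mathcal W_1$, according to $p(\bx_1|\bv(\pi))$;
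\item words $\bu(\pi,w_2,i)$, $w_2\in\mathcal W_2$, $i\ge1$, according to $p(\bu|\bv(\pi))$.
\end{itemize}
Given $\bv(\pi)$, all these words are independent.

\emph{Encoding:} The message $w_1$ defines a path, in which $\pi_1$ is empty and $\pi_{b+1}=(\pi_b,\bx_1(\pi_b,w_1))$. Encoder~1 sends $\bx_1(\pi_b,w_1)$ in block $b$.

Before block $b$, Encoder~2 has cribbed $\pi_b$. It therefore knows $\bv=\bv(\pi_b)$, as well as the states $\bs$ of the block. It draws $\tilde{\bu}$ from $p(\bu|\bs,\bv)$ and finds the least $i_b$ for which $\bu(\pi_b,w_2,i_b)$ has the same joint type with $(\bs,\bv)$ as $\tilde{\bu}$. Using this codeword, it generates its inputs letter by letter from $p_{X_2|VUSX_1}$.

Both $p(\bu|\bv)$ and $p(\bu|\bs,\bv)$ are constant on each conditional type class, so the selected codeword has law $p(\bu|\bs,\bv)$. Each block uses a new node. Hence the $B\ell$ transmitted letters are exactly i.i.d.\ with law (\ref{eq:law}).

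\emph{Decoding:} A candidate $(w_1,w_2,i_1,\ldots,i_B)$ with all $i_j\le i_{\max}$ specifies words $\bv,\bx_1,\bu$ in every block $j$. With $\by$ the output of that block, put
\[
\alpha_j=\ln\frac{p(\by|\bv,\bu,\bx_1)}{i_j\,p(\by|\bv,\bx_1)},\qquad
\beta_j=\ln\frac{p(\by|\bv,\bu,\bx_1)}{i_j\,p(\by)} .
\]
The candidate is accepted if, for every $b=0,\ldots,B$,
\begin{equation}
\sum_{j\le b}\alpha_j\ge b\ell I_2-\Gamma
\qquad\text{and}\qquad
\sum_{j>b}\beta_j\ge(B-b)\ell I_{12}-\Gamma .\label{eq:test}
\end{equation}
The receiver outputs the messages of any accepted candidate.

\subsubsection{Bounding the Probability of Error}

For the transmitted words of block $b$, let $\xi_b=\ln\bigl(p(\bu|\bs,\bv)/p(\bu|\bv)\bigr)$. Given $(\bs,\bv)$, a conditional type class $\mathcal T$ is selected with probability $e^{\xi_b}p(\mathcal T|\bv)$, and $i_b$ is then geometric with mean $1/p(\mathcal T|\bv)$. Hence $\E[i_be^{-\xi_b}]$ is at most the number of joint types. Let $d=|\mathcal U||\mathcal V||\cS|+2$. By Markov's inequality, with probability at least $1-1/n$,
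\begin{equation}
\ln i_b\le\xi_b+d\ln(n+1)\qquad\text{for all }b.\label{eq:index}
\end{equation}
Let $i_{\max}$ be the largest index that (\ref{eq:index}) can allow, so that $\ln i_{\max}=O(n)$.

Take $\Gamma=c'\sqrt n+dB\ln(n+1)$ with $c'$ large. By (\ref{eq:index}) and Kolmogorov's inequality, with probability at least $1-\epsilon/2$ the true candidate is accepted and the transmitted words satisfy
\begin{equation}
\prod_{j\le b}p(\bx_1^{(j)}|\bv^{(j)})\le e^{-b\ell H_1+\Gamma}\qquad\text{for all }b.\label{eq:collide}
\end{equation}

Now condition on transmitted words $\bv,\bx_1$ that satisfy (\ref{eq:collide}), and on the outputs. The codewords of other messages, and all codewords at nodes off the true path, keep their original conditional laws. Put $\Theta=(1+\ln i_{\max})^B$. This bounds the sum of $\prod_j i_j^{-1}$ over the indices of any subset of the blocks. There are three kinds of wrong pairs $(w_1',w_2')$.

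\begin{itemize}
\item \emph{$w_1'=w_1$ and $w_2'\ne w_2$.} Under (\ref{eq:law}), $U$ and $X_1$ are independent given $V$. So the $\alpha_j$ are independent with $\E e^{\alpha_j}=1/i_j$. By Markov's inequality and a union bound over the indices, the pair is accepted with probability at most $\Theta e^{\Gamma-B\ell I_2}$.

\item \emph{$w_1'\ne w_1$ and $w_2'=w_2$.} Let $b$ be the first block in which the two words $\bx_1$ differ, with $b=B+1$ if there is none. By (\ref{eq:collide}), a given value of $b$ has probability at most $e^{\Gamma-(b-1)\ell H_1}$. In the blocks $j>b$ the wrong path visits new nodes, so the $\beta_j$ are independent with $\E e^{\beta_j}=1/i_j$. Use the second test in (\ref{eq:test}), which involves only the indices $i_j$ with $j>b$. Acceptance with this value of $b$ has probability at most
\[
\Theta e^{2\Gamma-(b-1)\ell H_1-(B-b)^+\ell I_{12}}\le\Theta e^{2\Gamma-(B-1)\ell R_1}.
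\]

\item \emph{$w_1'\ne w_1$ and $w_2'\ne w_2$.} In addition, $\E e^{\alpha_j}=1/i_j$ for $j<b$. Using also the first test in (\ref{eq:test}) at $b-1$, we obtain the bound
\[
\Theta e^{3\Gamma-(b-1)\ell(H_1+I_2)-(B-b)^+\ell I_{12}}\le\Theta e^{3\Gamma-(B-1)\ell(R_1+R_2)}.
\]
\end{itemize}

Since $M_i-1\le e^{B\ell R_i-\Delta}$, the probability that some wrong pair is accepted is at most
\[
(2B+3)\,\Theta\,e^{3\Gamma+\ell(R_1+R_2)-\Delta}.
\]
This is below $\epsilon/2$ for some $\Delta=O(\ell+\sqrt n+B\ln n)$. The choice $\ell=\lceil\sqrt{n\ln n}\,\rceil$ proves the first claim.

If $I(U;S|V)=0$, Encoder~2 can always use $i_b=1$. We then take $\ell=1$, $i_{\max}=1$ and $\Gamma=c'\sqrt n$. Now $\Theta=1$, and $\Delta=O(\sqrt n)$ suffices. \hfill$\blacksquare$

\subsection{Proof of the achievability part in Theorems~\ref{th:single} and~\ref{th:two}}

It is enough to treat strictly causal cribbing. We use a header that describes the states, as in \cite{mw,scarlett}. Because Encoder~2 knows all the states, it can write the headers of all blocks at the very beginning, while it is still waiting for $W_1$.

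\subsubsection{Coding Scheme}

\emph{Writing a label:} For each block $J$ and each label set $\cK$ in use, draw a uniformly random map $\cY^{|J|}\to\cK$. To write a label, Encoder~2 produces a word of $\cY(S_J)$ that is mapped to it. A receiver that knows $\cK$ can then read the label. Labels and label sets will depend only on the messages and the states. Given these, writing fails with probability at most
\begin{equation}
\exp\bigl(-|\cY(S_J)|/|\cK|\bigr),\label{eq:write}
\end{equation}
and it never fails if $|\cK|=1$. The bound (\ref{eq:write}) is at most $e^{-\ln^2n}$ when $\ln|\cY(S_J)|\ge\ln|\cK|+2\ln\ln n$.

\emph{Blocks:} Choose $0<t_0<\cdots<t_N=n$. The header is $[1,t_0]$. For $j\ge1$, block $j$ is $J_j=(t_{j-1},t_j]$ and has length $m_j$. Put $\Lambda_j=\Lambda(t_j)-\Lambda(t_{j-1})$ and
\begin{equation}
\Sigma=\frac12\sum_{j=1}^N\ln m_j.\label{eq:Sigma}
\end{equation}

\emph{Encoding:} Encoder~1 sends the $\lceil\log_rM_1\rceil\le n$ base-$r$ digits of $W_1$, followed by zeros. Encoder~2 forms a stream that consists of the $\lceil\log_rM_2\rceil$ digits of $W_2$, followed by the cribbed digits. In block $j$ it writes the next
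\[
k_j=\max\Bigl\{0,\Bigl\lfloor\frac{\Lambda_j-2\ln\ln n}{\ln r}\Bigr\rfloor\Bigr\}
\]
digits of the stream. In the header it writes $(k_1,\ldots,k_N)$. The label set $\cK_0$ of the header consists of the vectors that can occur when $|\Lambda_j-Cm_j|\le\sqrt{m_j}\ln n$ for all $j$. Thus
\[
\ln|\cK_0|\le\Sigma+O(N\ln\ln n).
\]

\emph{Decoding:} The receiver reads the header and then the blocks.

\subsubsection{Bounding the Probability of Error}

Consider the events
\begin{itemize}
\item $E_1$: $|\Lambda_j-Cm_j|>\sqrt{m_j}\ln n$ for some $j$;
\item $E_2$: $\Lambda(t_0)<\ln|\cK_0|+2\ln\ln n$;
\item $E_3$: $\Lambda(t_j)-\Lambda(t_0)>\ln M_2+t_{j-1}\ln r$ for some $j\ge1$;
\item $E_4$: $\Lambda(n)-\Lambda(t_0)<\ln(M_1M_2)+(N+2)(2\ln\ln n+\ln r)$.
\end{itemize}
Outside $E_1\cup E_2$ the header fits. Outside $E_3$ every digit is known before the block that carries it begins. Outside $E_4$ the blocks carry both messages in full. By Hoeffding's inequality for $E_1$ and by (\ref{eq:write}), the error probability is at most $\Pr(E_2\cup E_3\cup E_4)+o(1/n)$.

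\emph{The case $\rho=1$.} Suppose that $a_1(a_1-a_2)>C/4$. Choose $\zeta\in(0,a_1/2)$ with $(a_1-2\zeta)(a_1-a_2-\zeta)>C/4$. Let
\[
t_0=\lceil(a_1-a_2-\zeta)\omega/C\rceil,\qquad m_j=\lceil(a_1-2\zeta)\omega/C\rceil,
\]
except that the last block may be shorter. Then $N\ln\ln n=o(\omega)$ and $\Sigma\sim C\omega/(4(a_1-2\zeta))$. By Kolmogorov's inequality,
\begin{equation}
\max_{t\le n}|\Lambda(t)-Ct|/\omega\to0\quad\text{in probability}.\label{eq:lln}
\end{equation}
If $\Lambda(t)$ is replaced by $Ct$, each inequality in $E_2,E_3,E_4$ fails by at least a positive multiple of $\omega$. Hence the error probability tends to $0$. This is the direct part of Theorem~\ref{th:two}. Taking $a_2=0$ and $a_1>\frac12\sqrt C$ gives the direct part of Theorem~\ref{th:single} for $\rho=1$.

\emph{The case $\rho>1$.} Fix $\lambda\in(1,\rho)$ and $\zeta>0$, and put $D_n=\ln^2n/(4\ln\lambda)$. Let $M_2=1$ and
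\[
t_0=\lceil(1+\zeta)D_n/C\rceil,\qquad t_j=\min\{n,\lceil\lambda^jt_0\rceil\},\qquad
M_1=\bigl\lceil e^{nC+\sigma\sqrt n\,\Phi^{-1}(\epsilon)-(1+2\zeta)D_n}\bigr\rceil .
\]
Here $N\le1+\ln n/\ln\lambda$ and $\ln m_j\le j\ln\lambda+O(\ln\ln n)$, so $\ln|\cK_0|\le(1+o(1))D_n$. The event $E_3$ requires $\Lambda(t_j)>(\rho/\lambda)C(t_j-1)$ for some $j$. Since $t_0$ has order $\ln^2n$, Hoeffding's inequality gives $\Pr(E_2\cup E_3)=o(1/n)$. The Berry--Esseen theorem gives $\Pr(E_4)\le\epsilon-c''\ln^2n/\sqrt n$ for some $c''>0$. So the error probability is at most $\epsilon$. Now let $\zeta\downarrow0$ and $\lambda\uparrow\rho$.

\emph{The case $\rho<1$.} No header is needed. Fix $\lambda\in(1,1/\rho)$ and an integer $m$. Starting from the end of the transmission, cut blocks of lengths $\ell_i=\lceil\lambda^im\rceil$, $i=0,1,\ldots$, and truncate the earliest one. Encoder~1 sends $n-m$ message digits, in all blocks but the final one. In each block after the earliest, Encoder~2 writes the digits cribbed in the preceding block. Thus block $i$ carries at most $\rho C(\lambda\ell_i+1)$ nats, where $\rho\lambda<1$. By Hoeffding's inequality and (\ref{eq:write}), it fails with probability exponentially small in $\ell_i$. For a large $m$ that does not depend on $n$, these probabilities sum to at most $\epsilon$. Hence $\ln M^*\ge(n-m)\ln r$.

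\emph{A shared message.} Encoder~2 writes $W_1$ in a single block. The error probability is at most $\Pr\{\Lambda(n)<\ln M_1+2\ln\ln n\}+e^{-\ln^2n}$, and the Berry--Esseen theorem applies. \hfill$\blacksquare$

\subsection{Proof of the converse in Theorems~\ref{th:single} and~\ref{th:two}}

It is enough to treat causal cribbing. Two cases are immediate. The output depends on $W_1$ only through $X_1^n$, so $M_1\le r^n/(1-\epsilon)$. This settles $\rho<1$. Also, given $S^n$, at most $e^{\Lambda(n)}$ messages are decoded correctly. So $1-\epsilon\le\Pr\{\Lambda(n)>\ln M_1-\ln n\}+1/n$ even for a shared message, and the Berry--Esseen theorem settles the benchmark.

The other cases follow from one proposition. Its intervals $J_j=(t_{j-1},t_j]$ are chosen for the analysis and need not be related to the code. Their lengths $m_j$ define $\Sigma$ as in (\ref{eq:Sigma}).

\begin{proposition}\label{prop:main}
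Fix a defective memory and $\eta\in(0,1)$. For all sufficiently large $n$ the following holds. Take any $(M_1,M_2,n)$ code with causal cribbing, any integers $0\le t_0<\cdots<t_N\le n$ with $N\ge1$ and all $m_j\ge n^\eta$, and any real $\gamma\le(1-\eta)\Sigma-\ln n$. Let $F$ be the event that decoding is correct and that
\begin{align}
\Lambda(n)&\le\ln(M_1M_2)+\gamma,\label{eq:a}\\
\Lambda(t_j)&\ge\ln M_2+t_{j-1}\ln r+\gamma+\eta m_j,\qquad j=1,\ldots,N.\label{eq:b}
\end{align}
Then $\Pr(F)\le1/n$.
\end{proposition}

Condition (\ref{eq:a}) says that at most $\gamma$ nats of the memory are left unused. Condition (\ref{eq:b}) says that what Encoder~2 knows at time $t_{j-1}$ does not suffice to fill the memory up to time $t_j$. We prove the proposition in the next subsection.

\emph{The case $\rho=1$.} Suppose that $a_1(a_1-a_2)<C/4$. Choose $\zeta>0$ with $(a_1+3\zeta)(a_1-a_2+\zeta)<C/4$. Let
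\[
\gamma=(a_1-a_2+\zeta)\omega,\qquad m=\lceil(a_1+3\zeta)\omega/C\rceil,\qquad t_j=jm,\qquad N=\lfloor n/m\rfloor .
\]
Then $\Sigma\sim C\omega/(4(a_1+3\zeta))$. For a small enough $\eta$ and all large $n$, the hypotheses of the proposition hold and $\eta m\le\zeta\omega$. The right side of (\ref{eq:a}) is at least $nC+\zeta\omega$. The right side of (\ref{eq:b}) is at most $Ct_j-\zeta\omega+\ln2$. By (\ref{eq:lln}), both conditions hold with probability tending to $1$. Hence the probability of correct decoding tends to $0$, which completes Theorem~\ref{th:two}.

Discarding the worst messages of a code does not raise its error probability. So the choice $a_2=0$, $a_1<\frac12\sqrt C$ also gives the converse in Theorem~\ref{th:single} for $\rho=1$.

\emph{The case $\rho>1$.} Fix $\lambda>\rho$ and $0<\eta<\min\{\frac12,C(1-\rho/\lambda)\}$. Let $t_j=\lceil n^{2\eta}\lambda^j\rceil$, and let $N$ be the last index with $t_N\le n$. Then $\ln m_j=2\eta\ln n+j\ln\lambda+O(1)$, so
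\[
\Sigma=(1-4\eta^2+o(1))\frac{\ln^2n}{4\ln\lambda}.
\]
Take $\gamma=(1-\eta)\Sigma-\ln n$. Since $M_2=1$, the right side of (\ref{eq:b}) is at most $(C\rho/\lambda+\eta+o(1))t_j$. By Hoeffding's inequality, (\ref{eq:b}) fails with probability at most $1/n$. For a code with error probability at most $\epsilon$, the proposition therefore gives
\[
\Pr\{\Lambda(n)\le\ln M_1+\gamma\}\le\epsilon+2/n .
\]
By the Berry--Esseen theorem, $\ln M_1\le nC+\sigma\sqrt n\,\Phi^{-1}(\epsilon)-\gamma+O(1)$. Now let $\eta\downarrow0$ and then $\lambda\downarrow\rho$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:main}}

We compare the code with the single-letter law
\[
Q(s,y)=\frac{p_S(s)\,\mathbf 1\{y\in\cY(s)\}}{|\cY(s)|}.
\]
The letter $Q$ also denotes its marginals, conditionals and memoryless extensions. For $\by\in\cY^m$ and $\theta>0$, let $\Far(\by)$ be the set of words at Hamming distance more than $\theta m$ from $\by$. The following lemma is proved in the next subsection.

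\begin{lemma}\label{lem:anti}
For every defective memory and every $\theta>0$ there is a constant $c_\theta\ge2$ with the following property. Let $\nu$ be a law supported on a single type class of $\cY^m$, let $\nu(\by)>0$, and let $\psi\in\mathbb R$ and $\tau\ge\ln(m+1)$. Let $\cD$ be the set of $\bs\in\cS^m$ such that $\by\in\cY(\bs)$ and
\begin{align}
\bigl|\ln\nu(\cY(\bs))+\psi\bigr|&\le\tau,\label{eq:pin}\\
\nu\bigl(\cY(\bs)\cap\Far(\by)\bigr)&\ge\tfrac12\,\nu(\cY(\bs)).\label{eq:spread}
\end{align}
Then $Q(\cD|\by)\le c_\theta\tau/\sqrt m$.
\end{lemma}

We shall show that the states of most intervals $J_j$ lie in such a set $\cD$, and that the set is determined by the outputs and the later states. Each interval then reveals about $\frac12\ln m_j$ nats more about its states than $Q$ does. This excess must be paid for out of the unused $\gamma$ nats.

Suppose, for a contradiction, that $\Pr(F)>1/n$. As in the change-of-measure method \cite{tw}, let $P$ be the law of all the variables conditioned on $F$. \emph{All probabilities, expectations and entropies in this subsection refer to $P$.} Implied constants depend only on the channel and on $\eta$.

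Under $P$ the messages, and hence $X_1^n$, are functions of $Y^n$. Conditioning on $F$ multiplies probabilities by at most $n$. Therefore
\begin{equation}
P(s^n,y^n)\le\frac{n\,p_S(s^n)}{M_1M_2},\qquad I(W_1W_2;S^n)\le\ln n.\label{eq:tilt}
\end{equation}
Causality enters through one fact:
\begin{equation}
Z_t\triangleq(W_2,X_1^t,Y^t)\ \text{ is a function of }\ (W_2,X_1^t,S^n).\label{eq:causal}
\end{equation}

\subsubsection{The total excess}

By (\ref{eq:a}) and (\ref{eq:tilt}), $P(s^n,y^n)\le ne^\gamma Q(s^n,y^n)$. Hence
\begin{equation}
\delta\triangleq\E\ln\frac{P(S^n|Y^n)}{Q(S^n|Y^n)}\le D(P_{S^nY^n}\|Q)\le\gamma+\ln n\le(1-\eta)\Sigma.\label{eq:budget}
\end{equation}
Set $t_{-1}=0$ and $t_{N+1}=n$. This adds two intervals $J_0$ and $J_{N+1}$, which may be empty. By the chain rule,
\[
\delta=\sum_{j=0}^{N+1}\delta_j,\qquad
\delta_j\triangleq\E\ln\frac{P(S_{J_j}|Y^n,S_{t_j+1}^n)}{Q(S_{J_j}|Y_{J_j})}\ge0 .
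\]

When $j$ is fixed we abbreviate $t=t_{j-1}$, $t'=t_j$, $J=J_j$, $m=m_j$ and $A=X_{1,J}$. Define
\[
\kappa_j=I(S^t;A,Y_J|Z_t,S_{t+1}^n),\qquad \mathsf H_t=H(S^t|Z_t,S_{t+1}^n).
\]
Since $Z_{t'}=(Z_t,A,Y_J)$,
\[
\mathsf H_{t'}=H(S_J|Z_{t'},S_{t'+1}^n)+H(S^t|Z_{t'},S_{t+1}^n)\le-\E\ln Q(S_J|Y_J)+\mathsf H_t-\kappa_j .
\]
We sum over $j=0,\ldots,N+1$. As $\mathsf H_0=0$ and $\mathsf H_n=H(S^n|Y^n)$, we obtain
\begin{equation}
\sum_j\kappa_j\le\delta.\label{eq:kappa}
\end{equation}

\subsubsection{Condition (\ref{eq:pin}) usually holds}

Fix $j\in\{1,\ldots,N\}$. Let $T$ be the type of $Y_J$, and put
\[
\Xi=(Z_t,S_{t'+1}^n,T),\qquad \nu=P(Y_J\in\cdot\,|\Xi),\qquad \psi=-\ln P(Y_J|\Xi,A).
\]
The variables $\Xi,A,Y_J$, and hence $\nu$ and $\psi$, are functions of $(Y^n,S_{t'+1}^n)$. The law $\nu$ lives on one type class, on which $Q(\by)$ is constant. Consequently
\begin{equation}
\sum_{\by}\nu(\by)\,Q(S_J|\by)=Q(S_J|Y_J)\,\nu(\cY(S_J)).\label{eq:mix}
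\end{equation}
Define
\begin{align*}
L_1&=\ln\frac{P(S_J|\Xi)}{\sum_{\by}\nu(\by)Q(S_J|\by)},&
L_2&=\ln\frac{P(S_J|\Xi,A)}{P(S_J|\Xi)},\\
L_3&=-\ln P(Y_J|S_J,\Xi,A),&
L_4&=\ln\frac{P(S_J|Y_J,\Xi,A)}{Q(S_J|Y_J)} .
\end{align*}
Factor $P(S_J,Y_J|\Xi,A)$ in both orders and use (\ref{eq:mix}). The result is the identity
\begin{equation}
\ln\nu(\cY(S_J))+\psi=L_3+L_4-L_1-L_2.\label{eq:identity}
\end{equation}
We bound the four means.
\begin{itemize}
\item $\E L_4\le\delta_j$. This follows from the convexity of divergence, because $(Y_J,\Xi,A)$ is a function of $(Y^n,S_{t'+1}^n)$.

\item $\E L_1\le\E\ln\bigl(P(S_J|Y_J,\Xi)/Q(S_J|Y_J)\bigr)\le\delta_j$. The first step is data processing, in which $Y_J$ is discarded. The second is convexity again.

\item $\E L_2=I(A;S_J|\Xi)\le I(A;S^n|W_2,X_1^t)+|\cY|\ln(n+1)$. Indeed, $\Xi$ contains $(W_2,X_1^t)$, and by (\ref{eq:causal}) it is a function of $(W_2,X_1^t,S^n,T)$. Also $H(T)\le|\cY|\ln(n+1)$. By the chain rule and (\ref{eq:tilt}), the terms $I(A;S^n|W_2,X_1^t)$ sum over $j$ to at most $\ln n$.

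\item $\E L_3\le H(Y_J|Z_t,S_{t+1}^n,A)\le\kappa_j$. Indeed, by (\ref{eq:causal}) at time $t'$, the variable $Y_J$ is determined once $S^t$ is added to the conditioning.
\end{itemize}

We have $L_3\ge0$. The variables $L_1,L_2,L_4$ are log-likelihood ratios, so $\E|L_i|\le\E L_i+1$ by Lemma~\ref{lem:llr} in the Appendix. Combining (\ref{eq:budget}), (\ref{eq:kappa}) and (\ref{eq:identity}) with $\Sigma\le N\ln n$, we get
\[
\sum_{j=1}^N\E\bigl|\ln\nu(\cY(S_J))+\psi\bigr|\le3\delta+\ln n+N\bigl(|\cY|\ln(n+1)+3\bigr)=O(N\ln n).
\]
Take $\tau=\ln^2n$. By Markov's inequality, the probabilities that $\bs=S_J$ violates (\ref{eq:pin}) sum over $j$ to $O(N/\ln n)$.

\subsubsection{Condition (\ref{eq:spread}) usually holds}

Choose $\theta>0$, depending only on $\eta$ and $|\cY|$, so that for all $m$ a Hamming ball of radius $2\theta m$ in $\cY^m$ has at most $e^{\eta m/2}$ points.

Fix $\nu$ and $\bs$. If $\by$ violates (\ref{eq:spread}), the ball of radius $\theta m$ around $\by$ holds more than half of the $\nu$-mass of $\cY(\bs)$. Any two such balls intersect. Hence at most $e^{\eta m/2}$ words $\by$ violate (\ref{eq:spread}).

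Now fix $s^n$ with $P(s^n)>0$. We count the $y^n$ with $P(s^n,y^n)>0$ for which the pair $(s_J,y_J)$ violates (\ref{eq:spread}).
\begin{itemize}
\item There are at most $M_2r^t$ choices of $(w_2,x_1^t)$. By (\ref{eq:causal}), each determines $y^t$.
\item There are at most $(n+1)^{|\cY|}$ choices of $T$. Now $\Xi$ and $\nu$ are determined.
\item There are at most $e^{\eta m/2}$ choices of $y_J$.
\item There are at most $e^{\Lambda(n)-\Lambda(t')}$ choices of $y_{t'+1}^n$. By (\ref{eq:a}) and (\ref{eq:b}), this is at most $M_1r^{-t}e^{-\eta m}$.
\end{itemize}
By (\ref{eq:tilt}), the probability that $(S_J,Y_J)$ violates (\ref{eq:spread}) is therefore at most $n(n+1)^{|\cY|}e^{-\eta m/2}$. Since $m\ge n^\eta$, this is $o(1/\ln n)$.

\subsubsection{The contradiction}

Let $\cD_j$ be the set of Lemma~\ref{lem:anti} for $\nu$, $\by=Y_J$, $\psi$ and $\tau$, and let $q_j=P(S_J\in\cD_j)$. The last two steps show that
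\[
\sum_{j=1}^N(1-q_j)=O(N/\ln n).
\]
The set $\cD_j$ is a function of $(Y^n,S_{t'+1}^n)$. If these variables keep their law and $S_J$ is redrawn from $Q(\cdot|Y_J)$, Lemma~\ref{lem:anti} shows that $S_J\in\cD_j$ with probability at most $c_\theta\tau/\sqrt{m_j}$. The divergence between the original and the redrawn law is $\delta_j$. By Lemma~\ref{lem:llr},
\[
\delta_j\ge q_j\ln\frac{\sqrt{m_j}}{c_\theta\tau}-\ln2
\ge\frac12\ln m_j-\frac{1-q_j}{2}\ln n-\ln(2c_\theta\tau).
\]
Summing over $j$ gives $\delta\ge\Sigma-O(N\ln\ln n)$. Together with (\ref{eq:budget}), this yields $\eta\Sigma=O(N\ln\ln n)$. But $\Sigma\ge\frac12\eta N\ln n$, which is a contradiction for large $n$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:anti}}

We use a random chain, as in Lubell's proof of Sperner's theorem \cite{lubell}. Along the chain, defects are added one at a time. Condition (\ref{eq:spread}) forces $\nu(\cY(\bs))$ to fall quickly, so the chain can stay in $\cD$ for only $O(\tau)$ steps on average.

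\emph{Separable coordinates.} Call a coordinate $k$ \emph{separable} for $\by'$ if some $\cY(s)$ contains $y_k$ but not $y_k'$. Let $e(y)$ be the number of states $s$ with $y\in\cY(s)$. If $y_k'\ne y_k$ and $k$ is not separable, then (D2) gives $e(y_k')-e(y_k)\ge1$. If $k$ is separable, then $e(y'_k)-e(y_k)\ge1-|\cS|$. When $\by'$ and $\by$ have the same type, these differences sum to zero. So at least a fraction $1/|\cS|$ of the coordinates where they differ are separable. Put $\beta=\theta/(2|\cS|)$. Then every $\by'\in\Far(\by)$ with $\nu(\by')>0$ has at least $2\beta m$ separable coordinates.

\emph{The chain.} Let $c_0=\min_sp_S(s)/|\cY|$, so that $Q(s|y)\ge c_0$ whenever $y\in\cY(s)$. By (D1) we may write
\[
Q(s|y)=c_0\mathbf 1\{s=*\}+(1-c_0)\tilde Q(s|y),
\]
where $\tilde Q(\cdot|y)$ is a law with $\tilde Q(s|y)\ge c_0$ whenever $s\ne*$ and $y\in\cY(s)$.

Draw $\tilde S_k$ from $\tilde Q(\cdot|y_k)$, independently for $k=1,\ldots,m$. Independently of these, rank the coordinates in a uniformly random order. Let $\bS^{(i)}$ equal $\tilde S_k$ on the coordinates of rank at most $i$, and $*$ elsewhere. If $K$ is an independent binomial variable with parameters $m$ and $1-c_0$, then $\bS^{(K)}$ has law $Q(\cdot|\by)$. Each value of $K$ has probability $O(1/\sqrt m)$. Hence
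\begin{equation}
Q(\cD|\by)\le O(1/\sqrt m)\cdot\E\,\#\{i:\bS^{(i)}\in\cD\}.\label{eq:lym}
\end{equation}

\emph{Decay along the chain.} Put $\mu_i=\nu(\cY(\bS^{(i)}))$. This sequence is nonincreasing, and $\mu_i\ge\nu(\by)>0$. We claim that, for $h\ge1$ and $0\le i\le m-h$,
\begin{equation}
\E\,\frac{\nu\bigl(\cY(\bS^{(i+h)})\cap\Far(\by)\bigr)}{\mu_i}\le3e^{-c_1h},
\qquad c_1\triangleq\tfrac12\beta\min\{c_0,\beta\}.\label{eq:decay}
\end{equation}
Fix $\by'\in\Far(\by)$ with $\nu(\by')>0$. Let $\chi_i$ be the indicator of $\by'\in\cY(\bS^{(i)})$. Let $G$ be the number of its separable coordinates with ranks in $(i,i+h]$. We bound $\E[\chi_{i+h}/\mu_i]$ on three events, which together cover all cases.

\begin{itemize}
\item $G\ge\beta h/2$. Condition on the order and on $\bS^{(i)}$. Each of the $G$ coordinates excludes $\by'$ independently, with probability at least $c_0$. The contribution is at most $e^{-c_1h}\,\E[\chi_i/\mu_i]$.

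\item $G<\beta h/2$, and at least $\beta m$ separable coordinates have rank above $i$. Use $\chi_{i+h}\le\chi_i$. Condition on all the $\tilde S_k$ and on the set of the first $i$ coordinates. The next $h$ coordinates are a uniform sample without replacement from a population in which at least a fraction $\beta$ is separable. By Hoeffding's inequality, the contribution is at most $e^{-c_1h}\,\E[\chi_i/\mu_i]$.

\item $G<\beta h/2$, and at least $\beta m$ separable coordinates have rank at most $i+h$. Use $\mu_i\ge\mu_{i+h}$. Condition on all the $\tilde S_k$ and on the unordered set of the first $i+h$ coordinates. The last $h$ of these are again such a sample. The contribution is at most $e^{-c_1h}\,\E[\chi_{i+h}/\mu_{i+h}]$.
\end{itemize}
Multiply by $\nu(\by')$ and sum over $\by'$. Since $\sum_{\by'}\nu(\by')\chi_l\le\mu_l$ for every $l$, we obtain (\ref{eq:decay}).

\emph{Counting.} Let $h=\lceil4\tau/c_1\rceil$. Suppose that more than $h$ members of the chain lie in $\cD$, and write the index of the last one as $i+h$. The first one then has index at most $i$. By (\ref{eq:pin}) and monotonicity, $\mu_i\le e^{2\tau}\mu_{i+h}$. By (\ref{eq:spread}), the ratio in (\ref{eq:decay}) is therefore at least $\frac12e^{-2\tau}$. By Markov's inequality and a union bound over $i$, this happens with probability at most
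\[
6m\,e^{2\tau-c_1h}\le6m\,e^{-2\tau}\le\frac{6}{m+1}.
\]
The chain has $m+1$ members, so the expectation in (\ref{eq:lym}) is at most $h+6=O(\tau)$. \hfill$\blacksquare$

\appendix[Standard inequalities]

\begin{lemma}\label{lem:sums}
Let $G_k$ be the sum of the first $k$ terms of a bounded i.i.d.\ sequence with mean $\mu$ and variance $v$. Suppose that the terms lie in an interval of length $l$, and let $x>0$.
\begin{enumerate}
\item (Hoeffding \cite{hoeffding}.) Each of $\Pr\{G_k-k\mu\ge x\}$ and $\Pr\{G_k-k\mu\le-x\}$ is at most $e^{-2x^2/(kl^2)}$. The same holds for sampling without replacement from a finite population of mean $\mu$.
\item (Kolmogorov \cite{feller}.) $\Pr\{\max_{k\le n}|G_k-k\mu|\ge x\}\le nv/x^2$.
\item (Berry--Esseen \cite{feller}.) If $v>0$, then $\sup_z|\Pr\{G_n\le n\mu+z\sqrt{nv}\}-\Phi(z)|=O(1/\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:llr}
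Let $P$ and $P'$ be laws on a finite set with $D(P\|P')<\infty$, and let $L=\ln(P/P')$. Then $\E_P|L|\le\E_PL+1$. Moreover, $D(P\|P')\ge P(\mathcal A)\ln\bigl(1/P'(\mathcal A)\bigr)-\ln2$ for every event $\mathcal A$.
\end{lemma}

\begin{IEEEproof}
Since $\ln x\le x/e$, the negative part of $L$ has mean at most $1/e$. This gives the first claim. For the second, apply data processing to the indicator of $\mathcal A$ and bound the binary entropy by $\ln2$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{bl} S. I. Bross and A. Lapidoth, ``The state-dependent multiple-access channel with states available at a cribbing encoder,'' arXiv:1007.3896, 2010.

\bibitem{wm} F. M. J. Willems and E. C. van der Meulen, ``The discrete memoryless multiple-access channel with cribbing encoders,'' \emph{IEEE Trans. Inform. Theory}, vol. 31, no. 3, pp. 313--327, 1985.

\bibitem{gp} S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inform. Theory}, vol. 9, pp. 19--31, 1980.

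\bibitem{ssv} A. Somekh-Baruch, S. Shamai (Shitz) and S. Verd\'u, ``Cooperative multiple-access encoding with states available at one transmitter,'' \emph{IEEE Trans. Inform. Theory}, vol. 54, no. 10, pp. 4448--4469, 2008.

\bibitem{zklv} A. Zaidi, S. P. Kotagiri, J. N. Laneman and L. Vandendorpe, ``Cooperative relaying with state available non-causally at the relay,'' arXiv:0911.4704, 2009.

\bibitem{kt} A. V. Kuznetsov and B. S. Tsybakov, ``Coding in a memory with defective cells,'' \emph{Probl. Peredachi Inform.}, vol. 10, no. 2, pp. 52--60, 1974.

\bibitem{he} C. Heegard and A. El Gamal, ``On the capacity of computer memory with defects,'' \emph{IEEE Trans. Inform. Theory}, vol. 29, no. 5, pp. 731--739, 1983.

\bibitem{scarlett} J. Scarlett, ``On the dispersions of the Gel'fand--Pinsker channel and dirty paper coding,'' arXiv:1309.6200, 2013.

\bibitem{kosut} O. Kosut, ``A second-order converse bound for the multiple-access channel via wringing dependence,'' arXiv:2007.15664, 2020.

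\bibitem{ft} S. L. Fong and V. Y. F. Tan, ``Achievable rates for Gaussian degraded relay channels with non-vanishing error probabilities,'' \emph{IEEE Trans. Inform. Theory}, vol. 63, no. 7, 2017.

\bibitem{ycdp} W. Yang, G. Caire, G. Durisi and Y. Polyanskiy, ``Optimum power control at finite blocklength,'' \emph{IEEE Trans. Inform. Theory}, vol. 61, no. 9, 2015.

\bibitem{le} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' arXiv:1701.02827, 2017.

\bibitem{sw} S. M. Sriramu and A. B. Wagner, ``Optimal redundancy in exact channel synthesis,'' arXiv:2401.16707, 2024.

\bibitem{fsw} G. Flamich, S. M. Sriramu and A. B. Wagner, ``The redundancy of non-singular channel simulation,'' arXiv:2501.14053, 2025.

\bibitem{kop} R. Kolte, A. \"Ozg\"ur and H. Permuter, ``Cooperative binning for semideterministic channels,'' arXiv:1508.05149, 2015.

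\bibitem{mw} P. Moulin and Y. Wang, ``Capacity and random-coding exponents for channel coding with side information,'' \emph{IEEE Trans. Inform. Theory}, vol. 53, no. 4, 2007.

\bibitem{tw} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inform. Theory}, vol. 66, no. 2, 2020.

\bibitem{lubell} D. Lubell, ``A short proof of Sperner's lemma,'' \emph{J. Combin. Theory}, vol. 1, p. 299, 1966.

\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.

\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.

\end{thebibliography}
\end{document}
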